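# De-initialising Markov Chains without Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Rosenthal (2001) bounded the total variation convergence of a Markov chain by that of a second process, assuming a conditional independence property. We show that independence can be replaced by a conditional maximal correlation of at most $\rho$, for any $\rho<1$. Their bound then persists in time-averaged form, with leading constant one and with error terms that are sharp for every $\rho\in(0,1)$. We apply this to mixing times, cutoff, hybrid samplers and convergence diagnostics.

## 1. Introduction.

The convergence of a complicated Markov chain $\{X_n\}$ is often judged from a simpler process $\{Y_n\}$, such as a few coordinates, an auxiliary variable, or a model indicator. For two initial distributions $\mu$ and $\mu'$, write

$$d_X(n)=\|\mathcal L_\mu(X_n)-\mathcal L_{\mu'}(X_n)\|,\qquad d_Y(n)=\|\mathcal L_\mu(Y_n)-\mathcal L_{\mu'}(Y_n)\|,$$

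where the subscript gives the law of $X_0$, and $\|\nu-\nu'\|=\sup_S|\nu(S)-\nu'(S)|$. Roberts and Rosenthal (2001) call $\{Y_n\}$ *de-initialising* if $X_0$ and $X_n$ are independent given $Y_n$. Their Theorem 1 states that in this case

$$d_X(n)\le d_Y(n).\tag{1}$$

In Markov chain Monte Carlo, this independence usually comes from an exact draw from a conditional distribution. It is lost when that draw is replaced by a Metropolis step, or by a partial refreshment. This paper shows that a version of (1) survives even when the remaining dependence is very strong.

Let $\{X_k\}_{k\ge0}$ and $\{Y_k\}_{k\geq 1}$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. We assume there are kernels $K_k$ such that, for every initial distribution,

$$\mathcal L(X_k,Y_k\mid X_0,\dots,X_{k-1})=K_k(X_{k-1},\cdot).\tag{2}$$

Thus $Y_k$ is any quantity produced during the $k$th step. The process $\{Y_k\}$ need not be Markovian, and one step may stand for a block of iterations. For a single step, (2) imposes no restriction.

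The *maximal correlation* of a pair $(U,V)$ is the least $r\ge0$ such that

$$\operatorname{Var}\big(\mathbf E[g(V)\mid U]\big)\le r^2\operatorname{Var}g(V)$$

for all square-integrable $g$ (Rényi, 1959). It is at most 1, and it vanishes exactly when $U$ and $V$ are independent.

Fix a reference initial distribution $\pi$, which need not be stationary. When $X_0\sim\pi$, let $\Gamma_{k,y}$ be the conditional law of $(X_{k-1},X_k)$ given $Y_k=y$, and let $\rho_k(y)$ be its maximal correlation. We call $\{Y_k\}$ *$\rho$-de-initialising* for $\{X_k\}$ if, for every $k\ge1$,

$$\rho_k(Y_k)\le\rho\qquad\mathbf P_\pi\text{-almost surely}.\tag{3}$$

**Remark.** The function $\rho_k$ is measurable, since $g$ may be restricted to rational simple functions over a countable generating algebra. Under (3) we replace $\Gamma_{k,y}$ by a product measure on a null set, so that $\rho_k(y)\le\rho$ for all $y$. Conditional maximal correlation is itself a known quantity; see e.g. Beigi and Gohari (2015).

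Several earlier results are close to ours. Hasenpflug (2026) extends (1) to Wasserstein distances, but retains exact conditional independence. The coupling argument of Polyanskiy and Wu (2017, Theorem 8) gives

$$d_X(k)\le(1-\eta)\,d_Y(k)+\eta\, d_X(k-1)$$

if, for each $y$, the laws $\mathcal L(X_k\mid X_{k-1}=x,Y_k=y)$ are within $\eta$ of each other in total variation. This is a uniform ergodicity condition, and on unbounded spaces one typically has $\eta=1$. Under (3), a variance computation gives a similar recursion for $\chi^2$ divergences. But converting it to total variation yields only the square root of $d_Y$, multiplied by a constant depending on the initial densities.

Spectral conditions like (3) are standard in decomposition theorems and in the analysis of hybrid samplers (Madras and Randall, 2002; Andrieu, Lee and Vihola, 2018; Qin, 2025). Those results compare a spectral gap with that of an idealised chain, at the cost of a factor like $1-\rho$. We compare total variation distances with those of the process actually observed, and the cost in mixing time is additive.

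Finally, Cheng et al. (2023) and Liu et al. (2024) use entropy dissipation to show that slowly mixing chains approach a conditional or local equilibrium. Combined with Pinsker's inequality, such arguments give total variation errors of order $\ell^{-1/2}$ after $\ell$ steps. For the comparison of $d_X$ with $d_Y$ we obtain order $\ell^{-1}$, with the best constant. If a factor slightly above one is allowed in front of $d_Y$, our error is exponentially small.

Section 2 proves the main theorem and derives its consequences for mixing times and rates. Section 3 verifies (3) for some common samplers, and Section 4 shows that the theorem is sharp. Section 5 concerns diagnostics. Section 6 removes the uniform bound in (3). An exponential moment inequality needed for the main proof is in the Appendix.

## 2. Consequences of $\rho$-de-initialising.

Throughout, $\mu$ and $\mu'$ are absolutely continuous with respect to $\pi$. We put

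$$\chi=\Big\|\frac{d\mu}{d\pi}-\frac{d\mu'}{d\pi}\Big\|_{L^2(\pi)},\qquad D=\int\log\frac{d\mu}{d\pi}\,d\mu+\int\log\frac{d\mu'}{d\pi}\,d\mu'.$$

A bound involving $\chi$ or $D$ is vacuous if that quantity is infinite. Our main result is as follows.

**Theorem 1.** *Let $\{Y_k\}$ be $\rho$-de-initialising for $\{X_k\}$, where $0<\rho<1$, and put $\lambda=\log(1/\rho)$. Let $T\subseteq\{1,\dots,n\}$ be any set of $\ell\ge1$ times. Then for every real $m\in(0,\ell)$,*

$$d_X(n)\le\frac1{\ell-m}\sum_{k\in T}d_Y(k)+\frac12\,\chi\,\rho^{m/2}.\tag{4}$$

*Furthermore,*

$$d_X(n)\le\frac1\ell\sum_{k\in T}d_Y(k)+\frac{D+1}{2\ell\lambda}.\tag{5}$$

Theorem 1 contains (1), for arbitrary $\mu$ and $\mu'$. To see this, regard the passage from $X_0$ to $(X_n,Y_n)$ as a single step, and take $\pi=(\mu+\mu')/2$, so that $\chi\le2$. Conditional independence gives (3) for every $\rho>0$. Now take $\ell=1$ in (4), and let first $\rho$ and then $m$ decrease to 0.

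The proof carries a test function backwards in time, subtracting a function of $Y_k$ at each step. This is the usual duality between observation and control (Dolecki and Russell, 1977). Subtracting the conditional mean would contract the $L^2$ norm, but could double the supremum norm, and would put exponentially large coefficients in front of $d_Y(k)$. We therefore subtract only functions bounded by $\lambda$, and measure progress by the convex function

$$\Phi(t)=\cosh t-1,$$

a potential familiar from balancing games (Spencer, 1977). Write $[t]_\lambda$ for the point of $[-\lambda,\lambda]$ nearest to $t$. We need two preliminary results.

**Lemma 2.** *Let $(U,V)$ have maximal correlation at most $\rho=e^{-\lambda}$, where $\lambda\geq 0$. Let $g$ be bounded and measurable, let $h(U)=\mathbf E[g(V)\mid U]$, and set*

$$w=\Big[\tfrac12\log\big(\mathbf Ee^{h(U)}/\,\mathbf Ee^{-h(U)}\big)\Big]_\lambda .$$

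*Then $\mathbf E\,\Phi(h(U)-w)\le\rho\,\mathbf E\,\Phi(g(V))$.*

**Proof.** Let $A=\mathbf Ee^{g(V)}$ and $B=\mathbf Ee^{-g(V)}$. Define $A'$ and $B'$ in the same way from $h(U)$, and put $Q=A'B'$. By Cauchy–Schwarz, $AB\ge1$ and $Q\ge1$. By Jensen's inequality, $A'\le A$ and $B'\le B$. Lemma A1 in the Appendix gives

$$Q\le1-\rho^2+\rho^2AB.\tag{6}$$

We must show that

$$e^{-w}A'+e^wB'\le\rho(A+B)+2(1-\rho).\tag{7}$$

Suppose first that $|\frac12\log(A'/B')|\le\lambda$. Then the left side of (7) is $2\sqrt Q$. Since $\sqrt{AB}\ge1$,

$$\big(1-\rho+\rho\sqrt{AB}\big)^2\ge(1-\rho)^2+2\rho(1-\rho)+\rho^2AB\ge Q .$$

Together with $2\sqrt{AB}\le A+B$, this gives (7).

Suppose next that $\frac12\log(A'/B')>\lambda$. Then $w=\lambda$, and

$$\rho A\ge\rho A'>\sqrt Q\ge1 .$$

The function $t+Q/t$ increases for $t\ge\sqrt Q$. Hence, using (6), the left side of (7) is

$$\rho A'+\frac Q{\rho A'}\le\rho A+\frac Q{\rho A}\le\rho A+\rho B+\frac{1-\rho^2}{\rho A}\le\rho(A+B)+2(1-\rho).$$

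The remaining case follows on replacing $g$ by $-g$. ∎

The next proposition does not assume (3), so that it can be used again in Section 6.

**Proposition 3.** *Fix $k\ge1$ and $\lambda_k\ge0$, and let $B_k=\{y:\rho_k(y)>e^{-\lambda_k}\}$. For every bounded measurable $g:\mathcal X\to\mathbf R$ there is a measurable $w:\mathcal X\times\mathcal Y\to[-\lambda_k,\lambda_k]$, depending only on $y$ when $y\notin B_k$, such that*

$$\tilde g(x)=\int\big(g(x')-w(x,y)\big)\,K_k(x,dx'\times dy)$$

*satisfies $\mathbf E_\pi\Phi(\tilde g(X_{k-1}))\le e^{-\lambda_k}\,\mathbf E_\pi\Phi(g(X_k))$.*

**Proof.** Let $h(x,y)$ be a bounded measurable version of $\mathbf E_\pi[g(X_k)\mid X_{k-1}=x,Y_k=y]$. Testing against a countable generating algebra shows that, for almost every $y$, we have $h(U,y)=\mathbf E[g(V)\mid U]$ when $(U,V)\sim\Gamma_{k,y}$.

For $y\notin B_k$, let $w(x,y)$ be the constant defined in Lemma 2 from $\Gamma_{k,y}$, $h(\cdot,y)$ and $\lambda_k$. Its formula shows that it is measurable in $y$.

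For $y\in B_k$, let $w(x,y)=[h(x,y)]_{\lambda_k}$. Since $e^{-t}\Phi(t)=\frac12(1-e^{-t})^2$ increases on $[0,\infty)$, we then have $\Phi(h-w)\le e^{-\lambda_k}\Phi(h)$ pointwise.

Now condition on $Y_k=y$. Apply Lemma 2 if $y\notin B_k$, and the pointwise bound followed by Jensen's inequality if $y\in B_k$. Integrating over $y$ gives

$$\mathbf E_\pi\Phi\big((h-w)(X_{k-1},Y_k)\big)\le e^{-\lambda_k}\,\mathbf E_\pi\Phi(g(X_k)).$$

Finally, $\tilde g(X_{k-1})=\mathbf E_\pi[(h-w)(X_{k-1},Y_k)\mid X_{k-1}]$, so one more use of Jensen's inequality completes the proof. ∎

**Proof of Theorem 1.** Put $\lambda_k=\lambda$ for $k\in T$, and $\lambda_k=0$ otherwise. Then every $B_k$ is empty. Write $\Lambda=\sum_{k=1}^n\lambda_k$, and fix $L>0$.

Choose a set $S$ with $\mathbf P_\mu(X_n\in S)-\mathbf P_{\mu'}(X_n\in S)=d_X(n)$, and let $g_n=L(\mathbf 1_S-\mathbf 1_{S^c})$. For $k=n,\dots,1$ in turn, apply Proposition 3 to $g_k$, and call the resulting functions $w_k$ and $g_{k-1}$. All of them are bounded, and

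$$\int\Phi(g_0)\,d\pi\le e^{-\Lambda}\Phi(L)=2e^{-\Lambda}\sinh^2(L/2).\tag{8}$$

By (2), for every initial distribution $\nu$,

$$\mathbf E_\nu g_k(X_k)-\mathbf E_\nu g_{k-1}(X_{k-1})=\mathbf E_\nu w_k(X_{k-1},Y_k).$$

Summing over $k$, and subtracting the case $\nu=\mu'$ from the case $\nu=\mu$, we obtain

$$2L\,d_X(n)=\sum_{k=1}^n(\mathbf E_\mu-\mathbf E_{\mu'})\,w_k(X_{k-1},Y_k)+\int g_0\,d(\mu-\mu').\tag{9}$$

Here $w_k$ depends only on $Y_k$, and $|w_k|\le\lambda_k$. So the $k$th summand is at most $2\lambda_kd_Y(k)$.

Since $t^2\le2\Phi(t)$, Cauchy–Schwarz and (8) give

$$\int g_0\,d(\mu-\mu')\le2\chi e^{-\Lambda/2}\sinh(L/2)\le\chi Le^{(L-\Lambda)/2}.\tag{10}$$

Take $L=(\ell-m)\lambda$ and divide (9) by $2L$. As $\Lambda=\ell\lambda$, this proves (4).

For (5), take $L=\Lambda$. Then (8) gives $\int\cosh g_0\,d\pi\le3/2$. Apply the entropy inequality

$$\int g\,d\nu\le\int\log\frac{d\nu}{d\pi}\,d\nu+\log\int e^g\,d\pi$$

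to $(\mu,g_0)$ and to $(\mu',-g_0)$. With the arithmetic–geometric mean inequality, this yields

$$\int g_0\,d(\mu-\mu')\le D+2\log\int\cosh g_0\,d\pi\le D+1.\tag{11}$$

Dividing (9) by $2\ell\lambda$ proves (5). ∎

By the *stationary setting* we shall mean that $K_k$ does not depend on $k$, that $\pi$ is stationary for $\{X_k\}$, and that $\mu'=\pi$. Then $d_X$ and $d_Y$ are distances to stationarity. Define the mixing times

$$t_X(\epsilon)=\inf\{t\geq 0:d_X(t)\le\epsilon\},\qquad t_Y(\epsilon)=\inf\{t\geq 0:d_Y(k)\le\epsilon\text{ for all }k>t\}.$$

By (2), $d_X$ is non-increasing and

$$d_Y(k)\le d_X(k-1).\tag{12}$$

Hence $t_Y(\epsilon)\le t_X(\epsilon)$ always. Theorem 1 reverses this inequality, up to an additive term.

**Corollary 4.** *In the stationary setting, under the assumptions of Theorem 1, for all $\epsilon>0$ and $0<\theta\le1$,*

$$t_X\big((1+\theta)\epsilon\big)\le t_Y(\epsilon)+\Big\lceil\frac6{\theta\lambda}\log^+\frac\chi{\theta\epsilon}\Big\rceil,\qquad t_X(\epsilon+\theta)\le t_Y(\epsilon)+\Big\lceil\frac{D+1}{2\theta\lambda}\Big\rceil .$$

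**Proof.** We may assume $t_Y(\epsilon)<\infty$. Let $T$ consist of the $\ell$ times following $t_Y(\epsilon)$, and let $n=t_Y(\epsilon)+\ell$. The second bound is then immediate from (5).

For the first we may assume $\chi>\theta\epsilon$, since $d_X(0)\le\chi/2$. Take $m=(2/\lambda)\log(\chi/\theta\epsilon)$ and $\ell=\lceil3m/\theta\rceil$. Then $\ell/(\ell-m)\le1+\theta/2$, and the last term of (4) equals $\theta\epsilon/2$. ∎

For example, consider a sequence of such chains, and times $t_N\to\infty$ with $(D+1)/\lambda=o(t_N)$. By Corollary 4, $t_X(\epsilon)/t_N\to1$ for all $\epsilon\in(0,1)$ if and only if the same holds for $t_Y$. That is, $\{X_k\}$ has cutoff at $t_N$ exactly when $\{Y_k\}$ does.

Rates of convergence also transfer, and slow rates do so with their exact constants.

**Corollary 5.** *In the stationary setting, under the assumptions of Theorem 1, suppose $\chi<\infty$.*

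*(a) Let $r(n)=n^{-\alpha}\exp(-cn^\beta)$, with $\alpha,c\ge0$ and $0\le\beta<1/2$. Then*

$$\limsup_{n\to\infty}\frac{d_X(n)}{r(n)}=\limsup_{n\to\infty}\frac{d_Y(n)}{r(n)}.$$

*(b) If $d_Y(n)=O(e^{-n/\tau})$ for some $\tau>0$, then $d_X(n)=O(e^{-n/\tau'})$, where $\tau'=\tau+2/\lambda$.*

**Proof.** We use (4) with $T=\{n-\ell+1,\dots,n\}$.

For (a), take $\ell=\lceil\sqrt n\rceil$ and $m=n^\gamma$, where $\beta<\gamma<1/2$. Then $\ell/(\ell-m)\to1$, $r(n-\ell)/r(n)\to1$, and $\rho^{m/2}=o(r(n))$. So the left side is at most the right side. The reverse inequality follows from (12).

For (b), take $\ell=\lceil2n/(\lambda\tau')\rceil$ and $m=\ell-1$. Both terms of (4) are then $O(e^{-n/\tau'})$. ∎

## 3. Examples.

Many samplers have the following form. From $X_{k-1}$ we generate a pair $(Z_k,Y_k)$, by any fixed rule such that $Z_k\sim\pi$ when $X_{k-1}\sim\pi$. Let $\pi_y$ be the law of $Z_k$ given $Y_k=y$ in that case. We then draw $X_k\sim H_{Y_k}(Z_k,\cdot)$, where the kernel $H_y$ preserves $\pi_y$. Thus $\pi$ is stationary. Write $\|H_y\|_0$ for the norm of $H_y$ on the mean-zero functions in $L^2(\pi_y)$.

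**Proposition 6.** *For such a sampler, $\rho_k(y)\le\|H_y\|_0$ for almost every $y$.*

**Proof.** Condition on $Y_k=y$. Both $Z_k$ and $X_k$ then have law $\pi_y$. If $\int g\,d\pi_y=0$, then $\mathbf E[g(X_k)\mid X_{k-1}]=\mathbf E[H_yg(Z_k)\mid X_{k-1}]$. The $L^2$ norm of this variable is at most $\|H_yg\|_{L^2(\pi_y)}\le\|H_y\|_0\|g\|_{L^2(\pi_y)}$. ∎

Apart from preserving $\pi$, the first stage is arbitrary. In particular, the chain may be non-reversible and may have no spectral gap. Here are four instances.

1. *Hybrid data augmentation and slice sampling* (Andrieu, Lee and Vihola, 2018; Qin, 2025). Here $Z_k=X_{k-1}$, the auxiliary variable $Y_k$ is drawn given $X_{k-1}$, and $H_y$ replaces an exact draw from $\pi_y$. The bound (1) covers the case $\|H_y\|_0=0$. Theorem 1 covers $\sup_y\|H_y\|_0<1$.

2. *Metropolis-within-Gibbs.* Let $X=(U,V)$. Update $U$ by any $\pi$-invariant move, and then update $V$ by a kernel $H_U$ preserving its conditional distribution. Take $Y_k=U_k$. If $\sup_u\|H_u\|_0<1$, then by Corollary 5 the whole chain has the same polynomial rate and constant as its first component, whenever $\chi<\infty$.

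3. *Hamiltonian Monte Carlo with partial refreshment* (Horowitz, 1991). The state is a position $q\in\mathbf R^d$ together with a momentum $p$, which under $\pi$ is standard normal and independent of $q$. A Metropolised Hamiltonian move is followed by $p\leftarrow\rho p+\sqrt{1-\rho^2}\,\xi$, where $\xi\sim N(0,I_d)$. On Hermite polynomials of degree $j$ this refreshment acts as multiplication by $\rho^j$, so $\|H_q\|_0=\rho$. The position is therefore $\rho$-de-initialising, for every target and in every dimension. By contrast, the laws $H_q(p,\cdot)$ have total variation diameter 1 as soon as $\rho>0$.

4. *Reversible jump samplers* (Green, 1995). Suppose that a between-model move is followed by a within-model move $H_y$, and let $Y_k$ be the model indicator. If there are finitely many models and each $\|H_y\|_0<1$, then Theorem 1 applies, however poor the between-model moves may be.

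## 4. Sharpness of the bounds.

If $Y_k$ is constant, the usual $L^2$ argument gives $d_X(n)\le\frac12\chi\rho^n$. One might therefore hope to replace $\rho^{m/2}$ by $\rho^m$ in (4), or to dispense with the factor $\ell/(\ell-m)$. Neither is possible.

**Theorem 7.** *Fix $\rho=e^{-\lambda}\in(0,1)$ and $0<C<\infty$, and consider any one of the following inequalities:*

*(a) $\displaystyle d_X(n)\le\frac1{n-m}\sum_{k=1}^nd_Y(k)+C\chi\rho^{am}$ for $0<m<n$, with a fixed $a>1/2$;*

*(b) $\displaystyle d_X(n)\le\frac1n\sum_{k=1}^nd_Y(k)+\frac{cD+C}{n\lambda}$, with a fixed $0\le c<1/2$;*

*(c) $\displaystyle d_X(n)\le\max_{1\le k\le n}d_Y(k)+C\chi\rho^{an}$, with a fixed $a>0$.*

*Then there are a finite, irreducible, aperiodic, time-homogeneous chain with stationary distribution $\pi$, and a $\rho$-de-initialising process $Y_k=f(X_k)$, for which the inequality fails for some $\mu$, $\mu'$ and $n$.*

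**Proof.** Fix an integer $r\ge2$. Let $j$ be a large integer, and put $n=rj$ and $\kappa=\rho^2-1/n>0$. Divide $\{1,\dots,n\}$ into consecutive blocks $T_1,\dots,T_r$ of length $j$, and let $e_i(k)=|T_i\cap\{1,\dots,k\}|$.

Let $I=\{+,-\}\times\{0,\dots,r\}$. For $0\le k\le n$, define a probability measure $\pi_k$ on $I\cup\{*\}$ by

$$\pi_k(\sigma,0)=\frac18\Big(1-\frac1n\Big)^{n-k},\qquad\pi_k(\sigma,i)=\frac{\kappa^{\,j-e_i(k)}}{32n^2}\quad(1\le i\le r),$$

with the remaining mass at $*$. Then $\pi_k(*)\ge1/2$ and $\pi_k(\sigma,0)\ge1/32$. Also $\pi_k(z)$ is non-decreasing in $k$ for each $z\in I$.

The state space consists of the pairs $(k,z)$, with $0\le k\le n$ and $z\in I\cup\{*\}$, and one further state $\partial$. The transitions are as follows, where $1\le k\le n$.

- From $(k-1,z)$ with $z\in I$, move to $(k,z)$.
- From $(k-1,*)$, move to $(k,z)$ with probability $(\pi_k(z)-\pi_{k-1}(z))/\pi_{k-1}(*)$ for each $z\in I$, and otherwise to $(k,*)$.
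- From any $(n,z)$, move to $\partial$.
- From $\partial$, stay with probability $1/2$, and otherwise move to $(0,z)$ with $z\sim\pi_0$.

This chain is irreducible and aperiodic. Its stationary distribution is given by $\pi(k,z)=\pi_k(z)/(n+3)$ and $\pi(\partial)=2/(n+3)$. For $k\in T_i$ and each sign $\sigma$, let $f$ identify $(k,\sigma,i)$ with $(k,-\sigma,0)$. Let $f$ make no other identifications.

We first check (3). If $f^{-1}(y)$ is a single state, then $\rho_1(y)=0$. Otherwise $f^{-1}(y)=\{(k,\sigma,i),(k,-\sigma,0)\}$ with $k\in T_i$. Put $u=\pi_k(\sigma,i)$ and $v=\pi_k(-\sigma,0)$. Of these masses, $(1-\kappa)u$ and $v/n$ respectively arrive from $(k-1,*)$. Each of the other two possible values of $X_0$ determines $X_1$.

Let $\xi$ be the indicator that $X_1=(k,\sigma,i)$. Under $\Gamma_{1,y}$,

$$\operatorname{Var}\xi=\frac{uv}{(u+v)^2},\qquad\mathbf E\operatorname{Var}(\xi\mid X_0)=\frac1{u+v}\cdot\frac{(1-\kappa)u\cdot v/n}{(1-\kappa)u+v/n}.$$

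Every function of $X_1$ is affine in $\xi$, so

$$1-\rho_1(y)^2=\frac{(1-\kappa)(u+v)}{n(1-\kappa)u+v}\ge\frac{1-\kappa}{1+nu/v}\ge1-\kappa-\frac{nu}v .$$

Since $nu/v\le1/n$, we get $\rho_1(y)^2\le\kappa+1/n=\rho^2$. By stationarity, (3) holds at every step.

Now let $\mu$ be uniform on the $r+1$ states $(0,+,i)$, and let $\mu'$ be uniform on the states $(0,-,i)$. For $1\le k\le n$, the two laws of $X_k$ are disjoint, while the two laws of $Y_k$ share exactly two atoms. Hence

$$d_X(k)=1,\qquad d_Y(k)=1-\frac2{r+1}.$$

Both $d\mu/d\pi$ and $d\mu'/d\pi$ are at most $M=32n^2(n+3)\kappa^{-j}$. As $j\to\infty$ with $r$ fixed, $\log M=2\lambda j+O(\log j)$. Therefore

$$\chi\le\sqrt{2M}=e^{\lambda j+O(\log j)},\qquad D\le2\log M=4\lambda j+O(\log j).$$

For (a), choose $b\in(1/a,2)$, then $r\geq 2$ with $2r/(r+1)>b$, and put $m=bj$. Then

$$d_X(n)-\frac1{n-m}\sum_{k=1}^nd_Y(k)=\frac{2r/(r+1)-b}{r-b}.$$

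This is a positive constant, whereas $\chi\rho^{am}\le e^{(1-ab)\lambda j+O(\log j)}\to0$.

For (b), the inequality would give $2rj/(r+1)\le4cj+O(\log j)$. This is false for large $j$ once $r/(r+1)>2c$.

For (c), choose $r>1/a$. Then $\chi\rho^{an}\to0$, while $d_X(n)-\max_kd_Y(k)=2/(r+1)$. ∎

**Remark.** These chains are not reversible. We do not know whether reversibility permits better constants.

## 5. Application to monitoring convergence.

A user who monitors only $\{Y_k\}$ may be misled, because $\{Y_k\}$ can appear to have forgotten the start before $\{X_k\}$ has. This concern arises, for instance, for diagnostics based on the model indicator in Example 4 (Brooks, Giudici and Philippe, 2003). Since the set $T$ in Theorem 1 is arbitrary, we can bound how often this happens, however slowly the chain mixes.

**Corollary 8.** *Under the assumptions of Theorem 1, for all $n$ and all $\epsilon>0$,*

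$$\#\{1\le k\le n:\ d_Y(k)\le d_X(n)-\epsilon\}\le\frac{D+1}{2\epsilon\lambda}.$$

**Proof.** If this set is non-empty, use it as $T$ in (5). ∎

Suppose now that $\mathcal Y$ has $s<\infty$ elements. Make $N$ runs from $\mu$ and $N$ runs from $\mu'$, all independent, and fix $T$ in advance. Let $\hat d$ be the average, over $k\in T$, of the total variation distance between the two empirical distributions of $Y_k$.

**Corollary 9.** *Under the assumptions of Theorem 1, for $0<\alpha<1$, with probability at least $1-\alpha$,*

$$d_X(n)\le\frac\ell{\ell-m}\Big(\hat d+\sqrt{\frac{\log(1/\alpha)}N}\,\Big)+\frac12\chi\rho^{m/2}.$$

**Proof.** By convexity of the norm, $\mathbf E\hat d\ge\ell^{-1}\sum_{k\in T}d_Y(k)$. Changing one of the $2N$ runs changes $\hat d$ by at most $1/N$. The bounded differences inequality (McDiarmid, 1989) therefore gives $\mathbf P(\hat d\le\mathbf E\hat d-t)\le e^{-Nt^2}$. Now apply (4). ∎

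Each empirical distribution has expected total variation error at most $\frac12\sqrt{s/N}$, so the bias of $\hat d$ is at most $\sqrt{s/N}$. Thus the number of runs needed for a given accuracy does not depend on $\mathcal X$ or on $\chi$. The length of the runs depends on $\chi$ only logarithmically.

## 6. Partial $\rho$-de-initialising.

The correlations $\rho_k(y)$ may approach 1 for extreme values of $y$, or may equal 1 on some set. The following extension of Theorem 1 assumes only (2).

**Theorem 10.** *Let $\lambda_1,\dots,\lambda_n\ge0$ have sum $\Lambda>0$. Put $B_k=\{y:\rho_k(y)>e^{-\lambda_k}\}$ and*

$$b_k=\min\{\mathbf P_\mu(Y_k\in B_k),\ \mathbf P_{\mu'}(Y_k\in B_k)\},\qquad W=\sum_{k=1}^n\lambda_k\big(d_Y(k)+b_k\big).$$

*Then for every $L>0$,*

$$d_X(n)\le\frac WL+\frac12\chi e^{(L-\Lambda)/2},\qquad\text{and}\qquad d_X(n)\le\frac W\Lambda+\frac{D+1}{2\Lambda}.$$

**Proof.** Construct $g_k$ and $w_k$ as in the proof of Theorem 1, using the present $\lambda_k$. Statements (8), (9) and (10), and (11) with $L=\Lambda$, did not require $B_k$ to be empty. So only the summands in (9) need a new bound.

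Let $q$ and $q'$ be densities of $\mathcal L_\mu(Y_k)$ and $\mathcal L_{\mu'}(Y_k)$ with respect to a common measure. We have $|w_k|\le\lambda_k$, and off $B_k$ the function $w_k$ depends only on $y$. Hence the $k$th summand is at most

$$\lambda_k\int_{B_k^c}|q-q'|+\lambda_k\int_{B_k}(q+q')=\lambda_k\int|q-q'|+2\lambda_k\int_{B_k}\min(q,q')\le2\lambda_k\big(d_Y(k)+b_k\big).$$

The two bounds now follow from (9), using (10) and (11) respectively. ∎

Take a single step, with $\pi=(\mu+\mu')/2$, and let $\lambda_1\to\infty$. This gives the partial de-initialising bound of Roberts and Rosenthal (2001, Section 6), for events determined by $Y_n$. Over many steps, the exceptional probabilities are averaged, so they do not accumulate.

**Corollary 11.** *In the stationary setting, for every $\lambda>0$,*

$$d_X(n)\le\frac1n\sum_{k=1}^nd_Y(k)+\mathbf P_\pi\big(\rho_1(Y_1)>e^{-\lambda}\big)+\frac{D+1}{2n\lambda}.$$

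*If $\rho_1(Y_1)<1$ almost surely under $\mathbf P_\pi$, then for every $\mu\ll\pi$,*

$$\lim_{n\to\infty}d_X(n)=\lim_{n\to\infty}\frac1n\sum_{k=1}^nd_Y(k).$$

**Proof.** The inequality is Theorem 10 with $\lambda_k\equiv\lambda$ and $\mu'=\pi$.

For the second claim, suppose first that $D<\infty$. Letting $n\to\infty$ and then $\lambda\downarrow0$ gives $\lim d_X(n)\le\liminf n^{-1}\sum_{k\le n}d_Y(k)$. Any $\mu\ll\pi$ can be approximated in total variation by a distribution $\tilde\mu$ with bounded density. This changes each $d_X(k)$ and $d_Y(k)$ by at most $\|\mu-\tilde\mu\|$, so the same inequality holds for $\mu$. Finally, (12) gives $\limsup n^{-1}\sum_{k\le n}d_Y(k)\le\lim d_X(n)$. ∎

## Appendix: An Exponential Moment Lemma.

It remains to prove the inequality (6). We use the Riesz–Thorin theorem (Bergh and Löfström, 1976, Theorem 1.1.1) in the following form. If a linear operator on complex-valued functions has norm at most $\rho$ from $L^2$ to $L^2$, and at most 1 from $L^\infty$ to $L^\infty$, then it has norm at most $\rho^{2/p}$ from $L^p$ to $L^p$ for $2\le p<\infty$.

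**Lemma A1.** *Let $(U,V)$ have maximal correlation at most $\rho\le1$. Let $g$ be bounded and measurable, and let $h(U)=\mathbf E[g(V)\mid U]$. Then*

$$\mathbf Ee^{h(U)}\,\mathbf Ee^{-h(U)}-1\le\rho^2\big(\mathbf Ee^{g(V)}\,\mathbf Ee^{-g(V)}-1\big).$$

**Proof.** Let $H$ be the operator $\phi\mapsto\mathbf E[\phi(V)\mid U]$. Splitting each $L^2$ space into constants and mean-zero functions, we have $H=1\oplus H_0$ with $\|H_0\|\le\rho$.

Let $(U_1,V_1)$ and $(U_2,V_2)$ be independent copies of $(U,V)$. On functions of $(V_1,V_2)$, conditional expectation given $(U_1,U_2)$ is the operator

$$H\otimes H=1\oplus(1\otimes H_0)\oplus(H_0\otimes1)\oplus(H_0\otimes H_0).$$

It therefore has norm at most $\rho$ on mean-zero functions, real or complex. Define

$$RF=\tfrac12\,\mathbf E\big[F(V_1,V_2)-F(V_2,V_1)\mid U_1,U_2\big].$$

Antisymmetrisation is a contraction on both $L^2$ and $L^\infty$, and its output has mean zero. So $R$ has norm at most $\rho$ on $L^2$, and at most 1 on $L^\infty$.

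Apply the Riesz–Thorin theorem with $p=2i$ to $F(v_1,v_2)=g(v_1)-g(v_2)$, for which $RF=h(U_1)-h(U_2)$. We obtain

$$\mathbf E\big(h(U_1)-h(U_2)\big)^{2i}\le\rho^2\,\mathbf E\big(g(V_1)-g(V_2)\big)^{2i},\qquad i=1,2,\dots$$

Divide by $(2i)!$ and sum over $i$. The lemma follows, because $\mathbf E\cosh(g(V_1)-g(V_2))=\mathbf Ee^{g(V)}\,\mathbf Ee^{-g(V)}$, and similarly for $h$. ∎

**Remark.** The bound on $H\otimes H$ is the tensorisation property of Witsenhausen (1975), and interpolation of Markov operators is classical (Rosenblatt, 1971). We use two copies because ordinary centring can nearly double the supremum norm, while antisymmetrisation never increases it. This is what keeps the factor $\rho^2$ the same for every moment.
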